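# Corrected Adams–Bashforth Sampling Has Order Nine on Suitable Monotone Schedules, and Every Order with Slight Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected Adams–Bashforth sampler (CAB) of Roy and Nair makes one network evaluation per step, keeps two past evaluations, and has one scalar corrector weight per step. Its published accuracy theorem gives order two or three. We prove that the same update, with a suitable strictly monotone schedule and bounded signed weights, computes the final sample to order nine for every sufficiently smooth Lipschitz field. The schedule and weights depend on neither the network nor the dimension, and the third-order bound at all grid points is retained. If the schedule may backtrack by an arbitrarily small fraction of its length, the same update attains every order. These results concern asymptotic order, and the proof of order nine is an existence proof.

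## 1 Introduction

A deterministic flow or diffusion sampler integrates a learned ODE, and its cost is measured by the number of function evaluations (NFEs). Multistep samplers reuse past evaluations, so that each step needs only one new one. Their order is usually raised by lengthening the history.

CAB [1] keeps the history short. It adds to an Adams–Bashforth (AB) step a scalar multiple of the difference between the current evaluation and its linear extrapolation. Theorem 3.2 of [1] assumes a Lipschitz field, a smooth solution, bounded step ratios, bounded weights and accurate starting values. It gives order two, or order three for an AB3 predictor with weights of the size of the step. That analysis adds up the norms of the local errors, so it cannot detect cancellation between steps. We ask how much such cancellation can achieve.

**Contribution:** We show that the unchanged CAB update has order nine on a monotone grid with bounded step ratios and bounded weights (Theorem 3.2). With the sampler's own Euler and AB2 startup, $N$ evaluations give error $O(N^{-9})$, with no hypothesis on starting values (Corollary 3.3). Arbitrarily little backtracking gives every order (Theorem 3.4). On a prescribed monotone grid, a different update with the same NFE and less storage also gives every order (Proposition 3.5).

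## 2 Background and Related Work

For a path $x=sx_0+\sigma\epsilon$, the variables $y=x/s$ and $\rho=\sigma/s$ turn the sampling ODE into $dy/d\rho=\epsilon_\theta$ [1, Lemma 3.1]. We put $t=\rho_{\max}-\rho$ and $f=-\epsilon_\theta$, so the exact trajectory solves
$$z'(t)=f(t,z(t)),\qquad 0\le t\le T.$$
Throughout, $f:[0,T]\times\mathbb R^d\to\mathbb R^d$ is continuous and is Lipschitz in its second argument, uniformly in $t$.

Write $h_i=t_{i+1}-t_i$, $r_i=h_i/h_{i-1}$ and $f_i=f(t_i,y_i)$. For $i\ge2$, the CAB-2 update is
$$y_{i+1}=y_i+h_i\Big[\Big(1+\frac{r_i}2\Big)f_i-\frac{r_i}2f_{i-1}\Big]+\gamma_ih_i\big[f_i-(1+r_{i-1})f_{i-1}+r_{i-1}f_{i-2}\big].\tag{1}$$
CAB-3 is the same update with its weight increased by $r_ir_{i-1}(2r_i+3)/(6+6r_{i-1})$. Our results for (1) on monotone grids therefore hold for both variants.

**Fast solvers:** Jiao et al. [2] prove orders one, two and three for DDIM, a second-order solver and UniPC. High-order distributional guarantees are known for Runge–Kutta and collocation samplers [3, 4, 5], which combine more evaluations as the order grows. We bound trajectory error, as [1] does, with the history fixed. Step-dependent multistep coefficients are learned empirically in [6].

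**Short-history integrators:** A stable explicit three-step method with fixed coefficients has order at most three, and no explicit three-step formula has consistency order above five [7]. The closest earlier work is that of Donelson and Hansen [8], who cycle through implicit three-step formulas and reach order six. We use their idea of cancelling errors over a cycle. Error-inhibiting schemes with post-processing gain two orders over their truncation error [9]. A run of (1) also has the structure of a low-storage Runge–Kutta method of van der Houwen type, for which [10] constructs schemes up to order five with their own nodes. We know of no earlier explicit three-term Adams scheme of order above six on a monotone grid.

Our proof uses B-series [11, Ch. III] and two ideas from geometric control: enlarging a reachable set by limits [12], and weighted rescaling [13]. The every-order results use the compositions of Yoshida and Suzuki [14, 15]. Proposition 3.5 also uses splitting on a duplicated state space, as in [16].

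## 3 High-Order Corrected Adams–Bashforth Solvers

We first study the correction without the predictor. Large weights then make the predictor a small perturbation of the order conditions.

### 3.1 The correction as a formal map

On a monotone grid, the last bracket in (1) is $h_{i-1}(h_{i-1}+h_{i-2})$ times the second divided difference of $f_{i-2},f_{i-1},f_i$.

Let $F(t,y)=\sum_{a\ge0}t^aF_a(y)$ be a formal field. A rooted tree with nonnegative integer labels stands for an elementary differential. A single vertex labelled $a$ stands for $F_a$. A root labelled $a$ with subtrees $\tau_1,\dots,\tau_k$ stands for $F_a^{(k)}(\tau_1,\dots,\tau_k)$. Distinct trees are treated as linearly independent. The formal maps $y\mapsto y+\sum_\tau g_\tau\tau$ form a group under composition. For trees $U$ and $V$, the directional derivative $U'V$ is the sum of the trees obtained by attaching $V$ to a vertex of $U$.

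The *type* of $\tau$ is $(|\tau|,\ell(\tau))$, its number of vertices and its label sum. Types add under attachment. A tree is *admissible* if each leaf (childless vertex) has label at least $2$. Let $\mathcal A$ be the finite set of admissible trees with $|\tau|+\ell(\tau)\le9$.

A *word* consists of nodes $s_0<\dots<s_n$ and real weights $\kappa_2,\dots,\kappa_n$. It acts by
$$Y_0=Y_1=Y_2=y,\qquad Y_{j+1}=Y_j+\kappa_jW_j\quad(2\le j\le n),\tag{2}$$
where $W_j$ is the second divided difference of the values $F(s_l,Y_l)$, $l=j-2,j-1,j$. Its *value* is the formal map $g:y\mapsto Y_{n+1}$. Only admissible trees occur in $g$, because second differences annihilate affine functions.

**Lemma 3.1 (A regular zero).** *There is a word such that $g_\tau=0$ for every $\tau\in\mathcal A$, and at which the derivative of $\kappa\mapsto(g_\tau)_{\tau\in\mathcal A}$ is surjective.*

Appendices A.1 and A.2 contain the proof.

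### 3.2 Proposed solver

A *pattern* is a sequence $c_0=0,c_1,\dots,c_M=1$ in $[0,1]$ whose consecutive entries differ. Choose checkpoints $0=T_0<\dots<T_m=T$ whose spacings $H_\nu=T_{\nu+1}-T_\nu$ satisfy $R^{-1}\le H_{\nu+1}/H_\nu\le R$. The solver runs (1) on the grid
$$t_{\nu M+j}=T_\nu+c_jH_\nu,\qquad N=mM.$$
For a fixed pattern, $|r_i|$ is bounded away from $0$ and $\infty$, and $h=\max_i|h_i|$ is comparable to $\max_\nu H_\nu$. Let $\varepsilon_0=\max_{i\le2}\|y_i-z(t_i)\|$, and assume $\varepsilon_0\le1$.

**Theorem 3.2 (Order nine on monotone grids).** *There is a strictly increasing pattern with the following property. For every $R\ge1$ there is $\Gamma<\infty$ such that every checkpoint sequence as above admits weights $|\gamma_i|\le\Gamma$, independent of $f$ and $d$, for which:*

*(a) If $z\in C^4$, then $\max_{0\le i\le N}\|y_i-z(t_i)\|\le C(h^3+\varepsilon_0)$.*

*(b) If $f\in C^9$, then*
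$$\max_{0\le\nu\le m}\|y_{\nu M}-z(T_\nu)\|\le C(h^9+\varepsilon_0).$$

*The constant $C$ depends only on $f$, $z(0)$, $T$ and $R$.*

Part (a) retains the best rate of [1] under the regularity assumed there. Part (b) includes the final sample. It applies, for instance, to the exact noise predictor of any compactly supported distribution when sampling stops at a positive noise level.

Restricting (b) to checkpoints is necessary. At a longest step, (1) integrates $(t-t_i)(t-t_{i-1})(t-t_{i-2})$ to zero, whereas the true integral is at least $h^4/4$. So for $z'=(1,t,t^2,t^3)$, no weights give error $o(h^4)$ at both ends of that step.

**Corollary 3.3 (No starting hypothesis).** *Let $f\in C^9$, and start with one Euler step and one AB2 step, as in Algorithm 1 of [1]. For every sufficiently large budget of $N$ evaluations, there are a monotone grid and weights that give final error $O(N^{-9})$. The step ratios and weights are bounded independently of $N$.*

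**Theorem 3.4 (Every order with slight backtracking).** *For every $p\ge2$ and $\eta>0$, there are a pattern with $\sum_j|c_{j+1}-c_j|\le1+\eta$ and $M$-periodic weights such that, for every $f\in C^\infty$, the update (1) satisfies*
$$\max_{0\le\nu\le m}\|y_{\nu M}-z(T_\nu)\|\le C(h^p+\varepsilon_0).$$

**Proposition 3.5 (Every order on a prescribed grid).** *Fix $p\ge2$ and $R\ge1$. On every increasing grid with $R^{-1}\le r_i\le R$ and $N\ge N_0(p)$, there are coefficients $|\beta_i|\le\Gamma(p,R)$ such that*
$$y_{-1}=y_0=z(0),\qquad y_{i+1}=y_{i-1}+\beta_ih_if(t_i,y_i)\tag{3}$$
*satisfies $\|y_N-z(T)\|\le Ch^p$ for every $f\in C^\infty$.*

In the last two statements, $C$ may also depend on $p$ and $\eta$. The proofs are in Appendices A.3–A.5.

**Table 1.** Orders available with a short history.

| Method | Grid | Order |
|---|---|---|
| CAB, as analysed in [1] | monotone, bounded ratios | 2 or 3 |
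| Low-storage Runge–Kutta [10] | its own nodes | up to 5 |
| Cyclic implicit three-step [8] | uniform | 6 |
| **CAB, Theorem 3.2** | designed, monotone, bounded ratios | **9** |
| **CAB, Theorem 3.4** | designed, length at most $(1+\eta)T$ | **any** |
| **Update (3)** | prescribed, monotone, bounded ratios | **any** |

**Implementation details.** Theorems 3.2 and 3.4 change only two inputs of CAB, the list of noise levels and the list of weights. Both are fixed in advance. Our weights may have either sign. The description in [1] takes $\gamma_i\ge0$, although its accuracy proof uses only boundedness.

## 4 Conclusion

With its history and cost per step unchanged, CAB reaches order nine on a monotone schedule and every order on an almost monotone one. We leave open the largest order attainable on monotone schedules.

## A Theoretical results

### A.1 A spanning lemma

A *functional of type $(K,A)$* is a linear combination of the coefficients of the admissible trees of that type. A *chain* is a tree with one leaf. Write $J(s)=\sum_as^aF_a'$ and $F''(s)=\sum_as^aF_a''$. At a fixed state, the divided difference of $F$ in time is
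$$F[u,v,s]=\sum_{a\ge2}\chi_{a-2}(u,v,s)F_a,$$
where $\chi_n$ is the complete homogeneous symmetric polynomial of degree $n$.

**Extraction.** For fixed $s$, the $\chi_n$ have distinct degrees in $(u,v)$ and so are linearly independent. Suppose a functional vanishes on an expression linear in $F[u,v,s]$ for an open set of $(u,v)$, and these two variables occur nowhere else. Then it still vanishes when $F[u,v,s]$ is replaced by any $F_a$ with $a\ge2$. Likewise, a factor $J(s)$ with a free variable $s$ may be replaced by any $F_a'$.

**Readings.** In (2), $Y_n$ is an invertible formal function of $Y_0$. The *reading* at $s_n$ is $W_n$ expressed as a series in $y=Y_n$. It does not depend on $\kappa_n$.

Consider a word with nodes $\dots<a_2<b_1<a_1<b_0<a_0<0$, with weight $u_k$ at $a_k$ and weight zero at each $b_k$. Let $Z_k(y)$ be the state at $a_k$ as a function of the next state $y$. Put
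$$D_k=F(a_k,Z_k(y))-F(a_k,y),\qquad P_k=F[a_{k+1},b_k,a_k],\qquad \omega_k=\frac1{(a_k-a_{k+1})(b_k-a_{k+1})}.$$
The states at $b_k$ and $a_k$ coincide, so the reading at $a_k$ is
$$E_k=P_k+\omega_kD_{k+1}.\tag{4}$$
It involves only the weights $u_{k+1},u_{k+2},\dots$. From $Z_k=y-u_kE_k(Z_k)$ we obtain
$$D_k=-u_kJ(a_k)E_k+u_k^2\Big(J(a_k)E_k'E_k+\tfrac12F''(a_k)(E_k,E_k)\Big)+O(u_k^3).\tag{5}$$

**Lemma A.1.** *Let $K\in\{3,5,6,7\}$ and $K+A\le9$. If a functional $\mu$ of type $(K,A)$ vanishes on $D_1$ for all such nodes and weights, then $\mu=0$.*

*Proof.* By (4) and (5), the coefficient of $u_1\cdots u_{K-1}$ in $D_1$ is a nonzero multiple of $J(a_1)\cdots J(a_{K-1})P_{K-1}$. By extraction, $\mu$ vanishes on all chains.

An admissible tree with three or more leaves has $|\tau|+\ell(\tau)\ge10$, and one with two leaves has $\ell(\tau)\ge4$. It remains to treat two-leaf trees of types $(3,4)$, $(3,5)$, $(3,6)$ and $(5,4)$.

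Let $K=3$. Modulo chains, the coefficient of the monomial $u_1^2$ is $\frac12F''(a_1)(P_1,P_1)$. In it, the tree $F_c''(F_a,F_b)$ with $a\le b$ has coefficient a nonzero multiple of $a_1^c\chi_{a-2}\chi_{b-2}$. For $A=4,5,6$, these polynomials in $(a_2,b_1,a_1)$ are respectively
$$\{1\},\qquad\{a_1,\chi_1\},\qquad\{a_1^2,\ a_1\chi_1,\ \chi_1^2,\ \chi_2\}.$$
Each family is linearly independent; for the last, first set $a_1=0$. Hence $\mu=0$.

Let $(K,A)=(5,4)$, and abbreviate $J=F_0'$ and $X=F_2$. There are four two-leaf trees:
$$J^2F_0''(X,X),\qquad JF_0''(X,JX),\qquad F_0''(X,J^2X),\qquad F_0''(JX,JX).$$
Take in turn the coefficients in $D_1$ of
$$u_1u_2u_3^2,\qquad u_1u_2^2u_3,\qquad u_1^2u_2u_3,\qquad u_1^2u_2^2.$$
By (4) and (5), the part of type $(5,4)$ of each is a nonzero multiple of the corresponding tree, plus chains and earlier trees in the list. Hence $\mu=0$. ∎

### A.2 Proof of Lemma 3.1

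We use three operations on words.

- **Concatenation.** If all nodes of one word precede those of another, join them and give weight zero to the first two nodes of the later word. Their values compose.
- **Scaling.** For $\delta>0$ and $\Lambda\in\mathbb R$, replace $(s_j,\kappa_j)$ by $(\delta s_j,\Lambda\delta^2\kappa_j)$. This multiplies $g_\tau$ by $\Lambda^{|\tau|}\delta^{\ell(\tau)}$.
- **Translation.** Shifting all nodes adds to $g_\tau$ a linear combination of coefficients of trees with the same shape and a smaller label sum.

Order the types in $\mathcal A$ lexicographically and argue by induction. Fix a type $(K,A)$. Let $\mathcal N\subset\mathcal A$ contain the trees of this type, and let $\mathcal T\subset\mathcal A$ contain those of earlier types. We discard all other trees, which is compatible with the three operations. In a composition, the $\mathcal N$-coefficients of the factors then enter only additively.

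A *loop* is a word whose $\mathcal T$-coefficients vanish. It is *regular* if the derivative of these coefficients with respect to the weights is surjective. The induction hypothesis, vacuous for the first type, is that a regular loop exists.

By scaling and translation, every open interval contains a regular loop. Near its weights, the $\mathcal T$-coefficients cover a neighbourhood of zero. Scaling in $\Lambda$ therefore gives:

**(P)** *In any open interval, words realize any prescribed $\mathcal T$-coefficients. If the prescribed coefficients tend to zero, the $\mathcal N$-coefficients can be made to tend to zero too.*

**Step 1: a separating functional.** The $\mathcal N$-coefficients of a loop are invariant under translation, additive under concatenation, and scalable by any positive factor. They therefore form a convex cone.

Suppose this cone is all of $\mathbb R^{\mathcal N}$. Concatenate a regular loop, one loop for each basis vector of $\mathbb R^{\mathcal N}$, and one loop that cancels the total. The result vanishes on $\mathcal T\cup\mathcal N$. Varying the first loop gives every direction after projection to $\mathcal T$. Scaling the weights of the basis loops gives every direction in $\mathcal N$ while fixing $\mathcal T$. The derivative is thus surjective, and the induction step is complete.

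Otherwise, a nonzero functional $\lambda$ of type $(K,A)$ is nonnegative on all loops. We derive a contradiction by showing that $\lambda=0$.

**Step 2: fast trees.** Call $\tau\in\mathcal T$ *fast* if $\ell(\tau)/|\tau|\le A/K$. Let $\mathcal G$ be the closure of the set of values of words with negative nodes. We claim that
$$g\in\mathcal G\ \text{ and }\ g_\tau=0\text{ for all fast }\tau\quad\Longrightarrow\quad\lambda(g)\ge0.\tag{6}$$

Scale with $\Lambda=\delta^{-A/K}$ and let $\delta\to0$. This preserves $\mathcal G$ and $\lambda(g)$, and sends the remaining $\mathcal T$-coefficients to zero. So we may assume that all $\mathcal T$-coefficients of $g$ vanish. Approximate $g$ by words with negative nodes. By (P), complete each to a loop with a word in $(0,1)$ whose value tends to the identity. These loops converge to $g$, which proves (6).

Next, let $V$ be a linear combination of fast trees, and let $\exp V=y+V+\frac12V'V+\cdots$ be its formal flow. We claim that
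$$g\in\mathcal G\quad\Longrightarrow\quad(\exp V)\circ g\in\mathcal G.\tag{7}$$

Let $\mathcal I$ be the set of maps that, for every $\delta>0$, are limits of values of words in $(-\delta,0)$. This set is closed. It also satisfies $\mathcal I\circ\mathcal I\subset\mathcal I$ and $\mathcal I\circ\mathcal G\subset\mathcal G$: choose the earlier word first, and place the later word between its last node and $0$.

For fast $\tau$, (P) gives a word in $(-1,0)$ with value $y\pm\tau+\nu$, where $\nu$ is supported on $\mathcal N$. Scale it so that $\Lambda^{|\tau|}\delta^{\ell(\tau)}=\epsilon>0$. Then $\nu$ is multiplied by
$$\epsilon^{K/|\tau|}\,\delta^{A-K\ell(\tau)/|\tau|}.$$
If $\ell(\tau)/|\tau|<A/K$, this factor tends to zero with $\delta$. If equality holds, then $|\tau|<K$ and the factor is $o(\epsilon)$. In both cases $\mathcal I$ contains a map $y\pm\epsilon\tau+o(\epsilon)$. By composition, it contains a map $y+V/n+o(1/n)$. The $n$-th power of this map tends to $\exp V$, which proves (7).

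**Step 3: two vertices.** Let $K=2$. Take negative nodes $s_0<s_1<s_2<s_3=s_2+\epsilon^2$, with $\kappa_2=\epsilon$ and $\kappa_3=x\epsilon(s_3-s_1)$. Then $Y_3=y+\epsilon F[s_0,s_1,s_2]$ and
$$W_3=F[s_1,s_2,s_3]+\frac{F(s_3,Y_3)-F(s_3,y)}{\epsilon^2(s_3-s_1)}.$$
As $\epsilon\to0$, the value tends to $y+xJ(s_2)F[s_0,s_1,s_2]$. This map has no one-vertex terms, so (7) removes its fast coefficients without changing $\lambda$. By (6),
$$x\,\lambda\big(J(s_2)F[s_0,s_1,s_2]\big)\ge0\qquad\text{for all real }x.$$
Extraction gives $\lambda=0$.

**Step 4: varying the last weight.** Let $W$ be the reading at the last node of any word with negative nodes, and give that node weight $x$. The value is $(y+xW)\circ g_0$, where $g_0$ does not depend on $x$. By (P), prepend a word with the $\mathcal T$-coefficients of $g_0^{-1}$. This gives $(y+xW)\circ L\in\mathcal G$, where $L$ is the value of a fixed loop.

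Solving by increasing number of vertices, choose a combination $V(x)$ of fast trees so that $(\exp V(x))\circ(y+xW)$ has no fast coefficients. Then $V(x)=-xW^{\rm f}+O(x^2)$, where $W^{\rm f}$ is the fast part of $W$. By (6) and (7), the polynomial
$$\Pi(x)=\lambda\big((\exp V(x))\circ(y+xW)\big)=x\lambda(W)+O(x^2)$$
satisfies $\Pi(x)\ge-\lambda(L)$ for every real $x$.

If $K$ is odd, scaling with $\Lambda=-1$ shows that $\lambda$ vanishes on all loops. Thus $\Pi\ge0$, and $\lambda(W)=0$.

If $A\le5$, terms with three or more admissible factors do not contribute, because their label sum is at least six. Expanding the composition gives
$$\Pi(x)=x\lambda(W)-x^2Q(W),\qquad Q(W)=\lambda\Big((W^{\rm f})'W-\tfrac12(W^{\rm f})'W^{\rm f}\Big).$$
Since $\Pi$ is bounded below,
$$Q(W)\le0,\qquad\text{and}\qquad Q(W)=0\ \Longrightarrow\ \lambda(W)=0.\tag{8}$$
If $A\le3$, then $Q=0$, since two admissible factors have label sum at least four. This covers $K=6$.

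Hence, for $K\in\{1,3,5,6,7\}$, the functional $\lambda$ vanishes on all readings. For $K=1$, extraction gives $\lambda=0$. For the other values, (4) gives $\lambda(D_1)=0$, and Lemma A.1 applies. Only $K=4$ remains.

**Step 5: four vertices.** Here $A\le5$. Write $W_{(j)}$ for the $j$-vertex part of a reading, and $w$ for its coefficient of $U=F_0'F_2$. We first prove
$$\lambda(\theta'F_a)=0\quad\text{for every admissible three-vertex chain }\theta\text{ and every }a\ge2,\tag{9}$$
$$w=0\ \Longrightarrow\ \lambda(W)=0.\tag{10}$$

Both statements are immediate when $A\le3$, so let $A\in\{4,5\}$. No one-vertex tree is fast, and $U$ is the only fast two-vertex tree. A three-vertex factor contributing to a product of type $(4,A)$ has label sum at most three, so it is a fast chain. Therefore
$$Q(W)=\lambda\big(W_{(3)}'W_{(1)}\big)+w\,\lambda\big(U'W_{(2)}-\tfrac w2U'U\big).\tag{11}$$

Take $W=E_0$ in (4), with $u_1=1$ and $u_k=0$ for $k\ge3$. Then $W_{(1)}=P_0$ and $W_{(2)}$ do not depend on $u_2$. The part $W_{(3)}$ is affine in $u_2$, with slope $\omega_0\omega_1J(a_1)J(a_2)P_2$. By (8), $Q(W)\le0$ for all real $u_2$, so
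$$\lambda\big((J(a_1)J(a_2)P_2)'P_0\big)=0.$$
Extraction in $(b_0,a_0)$, then in $(a_3,b_2)$, and then in $a_1$ and $a_2$ proves (9). The first term of (11) thus vanishes for every reading, and (10) follows from (8).

Now take a word from Appendix A.1 up to the node $a_1$, and append nodes $a_1<p<q<r<0$. Give $p$ the weight $c(q-p)$ and $q$ the weight $c(r-q)$. Each update increases the $F_2$-coefficient of the state by its weight. This coefficient is therefore affine in time across $p,q,r$, and its second divided difference vanishes. That divided difference is the coefficient $w$ of the reading $W$ at $r$. By (10), $\lambda(W)=0$ for every $c$.

Let $W_p$ and $W_q$ be the readings at $p$ and $q$ when $c=0$. Holding the state at $r$ equal to $y$, the derivatives at $c=0$ of the states at $q$ and $p$ are, respectively,
$$-(r-q)W_q\qquad\text{and}\qquad-(r-q)W_q-(q-p)W_p.$$
Consequently,
$$\partial_cW\big|_{c=0}=\frac{J(q)-J(p)}{q-p}\,W_q+\frac{J(p)(W_q-W_p)}{r-p}.$$
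Applying $\lambda$ and varying $r$ gives $\lambda(J(p)(W_q-W_p))=0$. The reading $W_p$ does not depend on $q$, while
$$W_q=F[a_1,p,q]+\frac{D_1}{(p-a_1)(q-a_1)}.$$
The term $J(p)F[a_1,p,q]$ has only two vertices. Varying $q$ and then $p$ therefore gives $\lambda(F_a'D_1)=0$ for every $a\ge0$.

Apply Lemma A.1 to the three-vertex functional $\mu=\lambda(F_a'\,\cdot\,)$. It shows that $\lambda$ vanishes on every tree whose root has one child. Every remaining tree has the form $F_i''(F_a,F_j'F_b)$. It differs from $(F_i'F_j'F_b)'F_a$ by trees whose root has one child, so (9) gives $\lambda=0$.

Thus no separating functional exists, and the induction is complete. ∎

### A.3 Proof of Theorem 3.2 and Corollary 3.3

Move the word of Lemma 3.1 into $(0,1)$ by scaling and translation. Form the pattern by adding the node $0$, twenty nodes after the word, and the node $1$. The added nodes receive weight zero.

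Write (1) as $y_{i+1}=y_i+Q_i[f]$, where $Q_i$ acts on grid sequences. For any weight, $Q_i$ integrates affine functions exactly over $[t_i,t_{i+1}]$. Consider a block of length $H$ from index $n=\nu M$ to $n'=n+M$. For $n>0$, define
$$(Sv)_n=0,\qquad(Sv)_{j+1}-(Sv)_j=Q_j[v],\qquad(\Delta\psi)_j=(S\psi)_j-\int_{t_n}^{t_j}\psi,$$
on both sides of $n$. For the first block, use index $2$ as the base point and set both operators to zero for $j\le2$.

The value $(Sv)_j$ involves no index below $\min(j,n)-2$. Ten nested applications, evaluated at $n'$, therefore involve only the current block and the final zero-weight steps of the preceding block.

**Step 1: choice of weights.** Rescale the block to $[0,1]$. For a tree with root label $a$, define a grid sequence by
$$\phi_\tau=\Delta(t^a)\ \text{ if }|\tau|=1,\qquad\phi_\tau=S(t^a\phi_{\tau_1}\cdots\phi_{\tau_k})\ \text{ otherwise}.$$
Put $\Phi_\tau=(\phi_\tau)_{n'}$. Since $\Delta$ annihilates affine functions, $\Phi_\tau=0$ for inadmissible trees.

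In the rescaled block, set $\kappa_i=\gamma_ih_ih_{i-1}(h_{i-1}+h_{i-2})$. Then
$$S=S^0+B_\kappa,\qquad\Delta=\Delta^0+B_\kappa,\qquad(B_\kappa v)_j=\sum_{i<j}\kappa_i\,v[t_{i-2},t_{i-1},t_i],$$
where the sum runs over the block's word. The operators $S^0$ and $\Delta^0$ depend only on $H_{\nu-1}/H_\nu\in[R^{-1},R]$, and do so continuously. The first block is one further fixed case.

By Taylor expansion of (2), the same tree recursion with $B_\kappa$ in place of both operators yields $\sigma(\tau)g_\tau(\kappa)$, where $\sigma(\tau)$ is the symmetry number of $\tau$. Hence
$$\Lambda^{-|\tau|}\Phi_\tau(\Lambda\kappa)\longrightarrow\sigma(\tau)g_\tau(\kappa)\qquad(\Lambda\to\infty)$$
in $C^1$ on bounded sets, uniformly over blocks.

By Lemma 3.1, the limiting map has a zero with surjective derivative. By the implicit function theorem, this zero persists under small $C^1$ perturbations. Fixing one large $\Lambda=\Lambda(R)$, we obtain weights bounded by some $\Gamma(R)$ such that, in every block,
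$$\Phi_\tau=0\quad\text{whenever }|\tau|+\ell(\tau)\le9.\tag{12}$$

**Step 2: all grid points.** Return to the original time scale, and let $e_i=y_i-z(t_i)$. Each defect $Q_i[z']-\int_{t_i}^{t_{i+1}}z'$ is $O(H^3)$. By (12) for the single vertex labelled $2$, the sum of the defects over a block is $O(H^4)$. All partial sums of defects are thus $O(h^3)$. The Lipschitz condition gives
$$\|e_j\|\le\varepsilon_0+Ch^3+C\sum_{i<j}h_i\max_{l\le i}\|e_l\|.$$
The discrete Grönwall inequality proves (a).

**Step 3: checkpoints.** Put
$$G(v)_j=f(t_j,z(t_j)+v_j)-f(t_j,z(t_j)),\qquad\mathcal P(v)=\Delta z'+SG(v).$$
For a block with $n>0$, the error satisfies $e=e_n+\mathcal P(e)$. On the relevant indices, $\mathcal P$ is $CH$-Lipschitz in the maximum norm. Let $\hat e=\mathcal P^{10}(0)$. Comparing the two recursions ten times gives
$$\|e_{n'}-\hat e_{n'}\|\le(1+CH)\|e_n\|+CH^{10}\max_j\|e_j\|.\tag{13}$$
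For the first block, the same bound holds with $\varepsilon_0$ in place of $\|e_n\|$.

The function $F(t,v)=f(t_n+t,z(t_n+t)+v)$ is $C^9$. All arguments $(t,v)$ used to form $\hat e$ are $O(H)$. Replacing $F$ by its Taylor polynomial of degree eight therefore changes $\hat e_{n'}$ by $O(H^{10})$. Expanding the ten iterations and using (12), we obtain
$$\hat e_{n'}=\sum_{|\tau|+\ell(\tau)\le9}\frac{H^{|\tau|+\ell(\tau)}}{\sigma(\tau)}\,\Phi_\tau\,\tau(0)+O(H^{10})=O(H^{10}),$$
where $\tau(0)$ is the elementary differential of that polynomial at $v=0$.

By (a), $\max_j\|e_j\|\le C$. So (13) becomes $\|e_{n'}\|\le(1+CH)\|e_n\|+CH^{10}$. Iterating over the blocks, whose lengths sum to $T$, proves (b). ∎

For Corollary 3.3, the Euler and AB2 startup gives $\varepsilon_0=O(H_0^2)$. Choose spacings $2^{-k}H,\dots,H/2$, followed by $n$ copies of $H$, where $k=\lceil5\log_2n\rceil$ and $H$ makes the total equal to $T$. Then $R=2$, $h=O(n^{-1})$ and $\varepsilon_0=O(n^{-12})$. The run uses $M(n+k)=O(n)$ evaluations, and (b) applies. ∎

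### A.4 Proof of Theorem 3.4

**Step 1: composition.** We use the following theorem [14, 15; 11, §II.4]. Let a one-step method be symmetric and of even order $q$. A palindromic composition with relative steps $\alpha_j$ is symmetric and of order at least $q+2$ if $\sum\alpha_j=1$ and $\sum\alpha_j^{q+1}=0$.

Take $n$ steps of size $\alpha$, one of size $-\xi\alpha$, and $n$ more of size $\alpha$, where
$$\xi=(2n)^{1/(q+1)},\qquad\alpha=(2n-\xi)^{-1}.$$
For $n\ge2$, all intermediate times lie in $[0,1]$. The total absolute length is $(2n+\xi)/(2n-\xi)$, which tends to $1$ as $n\to\infty$. Iterating from $q=2$ gives a composition of order at least $p$ whose total absolute length is arbitrarily close to $1$. Adjacent substeps have ratio $1$, $-\xi$ or $-1/\xi$, for one of the values of $\xi$ used. In particular, the ratio is never $-1$.

As the basic method, use collocation at $x_\pm=s+(\frac12\pm\delta)\theta$ for a substep from $s$ to $s+\theta$, where $0<\delta<\frac12$:
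$$Y_\pm=Y+\int_s^{x_\pm}I,\qquad Y^{\rm new}=Y+\frac\theta2\big(f(x_-,Y_-)+f(x_+,Y_+)\big).\tag{14}$$
Here $I$ is the affine interpolant of the two evaluations. The method is symmetric and has order at least two.

**Step 2: an identity for CAB.** Let $I_j$ be the affine interpolant of $f_{j-2},f_{j-1}$ at $t_{j-2},t_{j-1}$. For any real numbers $b_l$, put
$$\mu_j[\psi]=\int_{t_2}^{t_j}\psi-\sum_{2\le l<j}b_l\psi(t_l),\qquad\gamma_j=\frac{\mu_j[t-t_{j-1}]}{h_jh_{j-1}}.$$
With these weights, (1) gives
$$y_j=y_2+\sum_{2\le l<j}b_lf_l+\mu_j[I_j]\qquad(j\ge2).\tag{15}$$
Indeed, the increment of the right side is $\int_{t_j}^{t_{j+1}}I_{j+1}+\mu_j[I_{j+1}-I_j]$. The first term is the AB2 increment. The second is the correction in (1), because
$$I_{j+1}-I_j=\big(f_j-I_j(t_j)\big)\,\frac{t-t_{j-1}}{h_{j-1}}.$$

**Step 3: the schedule.** Begin the pattern with $0,\delta,0$. For each substep of the composition, visit the pair $x_-,x_+$ exactly $p+1$ times. End the pattern at $1$. Consecutive nodes differ, because adjacent substeps are never opposite. For large $n$ and small $\delta$, the total length is at most $1+\eta$.

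Set $b_l=\theta/2$ on the last two visits of each substep, and $b_l=0$ elsewhere. These two weights integrate affine functions exactly over the substep. Thus $\mu_j$ vanishes on affine functions at every checkpoint, and the weights $\gamma_j$ depend only on the pattern. The iterates are bounded by Grönwall's inequality, so we may assume that $h$ is small.

Let $Y$ be the accumulated sum $y_2+\sum b_lf_l$ at the start of a substep. At every visit in that substep, (15) reads $y_j=Y+\int_s^{t_j}I_j$. This includes the last visit, since $I_j(t_{j-1})=f_{j-1}$.

From the third visit on, this is a fixed-point iteration for the stages in (14). Each further pair of visits reduces the stage error by a factor $CH_\nu$. The last pair has error $O(H_\nu^p)$, so the accumulated sum follows (14) up to $O(H_\nu^{p+1})$. At checkpoints, that sum equals $y_j$.

Each block therefore agrees, up to $O(H_\nu^{p+1})$, with one step of a method of order at least $p$ whose Lipschitz constant is at most $1+CH_\nu$. Grönwall's inequality completes the proof. ∎

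### A.5 Proof of Proposition 3.5

The system $u'=f(t,v)$, $v'=f(t,u)$ with $u(0)=v(0)=z(0)$ has solution $u=v=z$. The three updates
$$u\leftarrow u+\tfrac\theta2f(s,v),\qquad v\leftarrow v+\theta f(s+\tfrac\theta2,u),\qquad u\leftarrow u+\tfrac\theta2f(s+\theta,v)$$
form a symmetric second-order method for this system. The composition in Appendix A.4 gives a method of order at least $p$, made of a fixed number $k$ of such updates. All its evaluation times lie within the step.

Divide the grid into blocks of between $2pk$ and $4pk$ steps. In a block of length $H$, assign $2p$ consecutive steps to each of the $k$ updates. Give coefficient zero to any remaining steps.

In (3), regard the latest even iterate as $u$ and the latest odd iterate as $v$. Among any $2p$ consecutive steps, exactly $p$ evaluate at $v$ and modify $u$. To imitate $u\leftarrow u+\alpha Hf(s,v)$, set $\beta_ih_i=\alpha HL_i(s)$ on those steps, where the $L_i$ are the Lagrange polynomials of their $p$ nodes. Set $\beta_i=0$ on the other $p$ steps, so that $v$ stays fixed. Updates of $v$ are treated in the same way.

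Bounded step ratios make all $\beta_i$ bounded, and hence the iterates are bounded. Interpolation in time reproduces each update up to $O(H^{p+1})$. Grönwall's inequality over the blocks shows that both $u$ and $v$ end within $Ch^p$ of $z(T)$. ∎

### A.6 Limitations

The higher orders require smoothness of the field, not only of the trajectory, and hold at checkpoints rather than at every node. Theorem 3.2 uses a designed grid and signed weights. Its proof gives no numerical bound on the pattern length, step ratios, weights or error constant, and all of them may be large. The analysis assumes exact arithmetic, and large weights amplify rounding error. We report no experiments and claim no improvement at budgets of 6–20 NFEs. We also do not claim that nine is optimal.
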